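# How much independence does PanIC need? Minimal penalties for Lipschitz losses and $t$-wise independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PanIC theorem gives consistent model selection from IID data, for Lipschitz losses on compact parameter spaces, when the gaps between penalties dominate $n^{-1/2}$. We determine how far independence can be weakened to $t$-wise independence. Let the data be identically distributed, let the parameter spaces have dimension at most $q$, and put $p=2\lfloor t/2\rfloor$. In the worst case over such data and over losses with square integrable Lipschitz constants, the theorem survives if and only if $q<p$. For $q>p$, the minimal penalty has order $n^{-p/(2q)}$. For $q=p$, it depends on $q$ modulo $4$. Its order is $\sqrt{\log n/n}$ if $q\equiv2$, and is $(\log n)^{1/2-1/q}/\sqrt n$, up to a power of $\log\log n$, if $q\equiv0$. Under the further regularity conditions used for BIC-like criteria, these rates are squared. The BIC is then guaranteed to be consistent exactly when $q<p$, or when $q=p$ is a multiple of $4$. Our counterexamples are stationary and ergodic, and satisfy the central limit theorem for every square integrable function.

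## 1 Introduction

Let $X,X_1,X_2,\dots$ be identically distributed random variables on $(\Omega,\mathcal F,\Pr)$, and write $[m]=\{1,\dots,m\}$. Each hypothesis $k\in[m]$ consists of a parameter space $\mathbb T_k\subset\mathbb R^{q_k}$ and a loss $\ell_k(x;\theta)$, measurable in $x$. Its empirical and expected risks are
$$R_{k,n}(\theta)=\frac1n\sum_{i=1}^n\ell_k(X_i;\theta),\qquad r_k(\theta)=\mathrm E\,\ell_k(X;\theta).$$
The target $k^*$ is the smallest index that minimises $\min_{\mathbb T_k}r_k$. Given penalties $P_{k,n}$, an information criterion estimates it by
$$\hat K_n=\min\,\underset{k\in[m]}{\arg\min}\Big\{\min_{\mathbb T_k}R_{k,n}+P_{k,n}\Big\}.$$
The criterion is *consistent* if $\Pr(\hat K_n=k^*)\to1$.

Sin and White (1996) proved consistency for twice differentiable losses with unique, non-degenerate minimisers. They admit dependent data, since their proofs need only laws of large numbers and pointwise central limit theorems (CLTs). The PanIC theorem of Nguyen (2023) requires only a Lipschitz loss, but assumes IID data, and its discussion lists the removal of that assumption as the first direction for improvement. Westerhout et al. (2024) admit dependence when a functional limit theorem for the risk is available. For particular models, smaller penalties are justified by Nguyen and Nguyen (2025), for IID mixtures, and by Mendes (2026), for nonlinear least squares with dependent data.

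We ask how much independence is needed in exchange for the lost smoothness. We measure it by $t$-wise independence, under which each fixed average has the same first $t$ moments as in the IID case. With $p=2\lfloor t/2\rfloor$, chaining with $p$th moments controls parameter spaces of dimension $q<p$. That argument goes back to Kolmogorov and underlies the equicontinuity theorems of Andrews and Pollard (1994), Hansen (1996), and Scholze and Steland (2024), so we claim no novelty for this range. Stopped at a suitable scale, it also gives the upper bounds $n^{-p/(2q)}$ for $q>p$ and $\log n/\sqrt n$ for $q=p$.

We show that the restriction $q<p$ is necessary and that the first of these bounds is sharp. The second is not sharp, and we find the correct power of the logarithm, which depends on the parity of $p/2$.

The closest earlier lower bounds known to us concern scalar sums under limited independence. Janson (1988), Benjamini et al. (2006), and Bradley and Pruss (2009) show that such sums can violate classical limit theorems. Narayanan (2022) finds a logarithmic excess in the running maximum of a three-wise independent walk. In our examples, every fixed sum satisfies the CLT, and the failure arises only on minimising over $\theta$.

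Our constructions use the codes of Alon et al. (1986), the duality between limited independence and low degree polynomials (Bazzi, 2009; Benjamini et al., 2012), its combination with hypercontractivity (O'Donnell and Zhao, 2018), and classical Riesz products.

Section 2 states the results, Section 3 applies them, and Section 4 discusses their limits. The remaining proofs are in the Appendix.

## 2 Main results

Fix integers $t\ge2$ and $q\ge1$, and let $p=2\lfloor t/2\rfloor$. Positive constants $c$ and $C$ depend only on $t$ and $q$ unless we say otherwise, and may change between occurrences. Of the following assumptions, made for each $k$, A1 and A2 are those of Nguyen (2023).

- **A0** Any $t$ of the variables $X_1,X_2,\dots$ are independent, and $q_k\le q$.
- **A1** $\mathbb T_k$ is compact, and $\mathrm E\,\ell_k(X;\tau_k)^2<\infty$ for some $\tau_k\in\mathbb T_k$.
- **A2** For almost every $x$, $\ell_k(x;\cdot)$ is Lipschitz with constant $\mathfrak C_k(x)$, where $\mathrm E\,\mathfrak C_k(X)^2<\infty$.

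Congruences are modulo $4$. Define
$$\varepsilon_n=\begin{cases}n^{-1/2}&\text{if }q<p,\\ n^{-1/2}(\log n)^{1/2}&\text{if }q=p\equiv2,\\ n^{-1/2}(\log n)^{1/2-1/p}&\text{if }q=p\equiv0,\\ n^{-p/(2q)}&\text{if }q>p.\end{cases}$$
Let $\underline\varepsilon_n=\varepsilon_n$, except that $\underline\varepsilon_n=\varepsilon_n/(\log\log n)^{1/2-1/p}$ when $q=p\equiv0$.

**Lemma 1.** *Assume A0 and let $\mathbb T\subset[0,1)^q$. Let $f(x;\theta)$ be measurable in $x$, with $|f(x;\cdot)|$ and the Lipschitz constant of $f(x;\cdot)$ on $\mathbb T$ both at most $F(x)$, where $\mathrm EF(X)^2<\infty$. Then, for $n\ge3$,*
$$\mathrm E\sup_{\theta\in\mathbb T}\Big|\frac1n\sum_{i=1}^nf(X_i;\theta)-\mathrm Ef(X;\theta)\Big|\le C\varepsilon_n\{\mathrm EF(X)^2\}^{1/2}.$$
*If $q>p$ or $q=p\equiv2$, the left side is $o(\varepsilon_n)$ for each fixed $f$ and law of $X$.*

Our lower bounds hold within a narrow class of problems. A *test problem* satisfies A0–A2 and has the following properties.

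- There are two nested hypotheses, $\mathbb T_2=[-1,1]^q$ and its section $\mathbb T_1=\{\theta\in\mathbb T_2:\theta_q=0\}$, and $k^*=1$.
- They share a bounded loss whose Lipschitz constant is bounded.
- The data lie in $[0,1]$ and are strictly stationary and ergodic.
- For every square integrable $f$, $n^{-1/2}\sum_{i\le n}\{f(X_i)-\mathrm Ef(X)\}$ converges in distribution to $\mathrm N(0,\operatorname{Var}f(X))$.

### 2.1 PanIC

A *PanIC* is a criterion whose penalties satisfy the following conditions.

- **B1** $P_{k,n}>0$ and $P_{k,n}\to0$ in probability.
- **B2** For $k<l$, $\sqrt n(P_{l,n}-P_{k,n})\to\infty$ in probability.

**Theorem 1.**

*(a) Assume A0–A2 and B1. Then $\hat K_n$ is consistent if $(P_{l,n}-P_{k,n})/\varepsilon_n\to\infty$ in probability for all $k<l$. If $q>p$ or $q=p\equiv2$, it suffices that these ratios exceed some positive constant with probability tending to one.*

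*(b) Let $q\ge p$ and $\eta>0$. Suppose that $\Delta_n=P_{2,n}-P_{1,n}\ge0$ is deterministic and $\liminf_n\Delta_n/\underline\varepsilon_n=0$. Then there is a test problem with $\liminf_n\Pr(\hat K_n=k^*)\le\eta$.*

*Remark 1.* When $q>p$ or $q=p\equiv2$, the two parts match exactly. For two hypotheses, deterministic increasing penalties satisfying B1 are consistent in every problem if and only if $\liminf_n\Delta_n/\varepsilon_n>0$.

### 2.2 BIC-like criteria

For IID data, Nguyen (2023, Thm. 2) replaces $\sqrt n$ by $n$ in B2 under the following assumptions, for each $k$.

- **C1** $r_k$ is Lipschitz, has a unique minimiser $\theta_k^*$, and is twice differentiable there.
- **C2** For almost every $x$, $\ell_k(x;\cdot)$ is Lipschitz and is differentiable at $\theta_k^*$.
- **C3** $\mathbb T_k$ is second order regular at $\theta_k^*$. (We use only that polyhedra have this property.)
- **C4** Near $\theta_k^*$, $r_k(\theta)-r_k(\theta_k^*)$ is at least a positive multiple of $\|\theta-\theta_k^*\|^2$.
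- **C5** If $r_k(\theta_k^*)=r_{k^*}(\theta_{k^*}^*)$, then $R_{k,n}(\theta_k^*)-R_{k^*,n}(\theta_{k^*}^*)=O_{\Pr}(1/n)$.

**Theorem 2.**

*(a) Assume A0–A2, B1 and C1–C5. Then $\hat K_n$ is consistent if $(P_{l,n}-P_{k,n})/\varepsilon_n^2\to\infty$ in probability for all $k<l$.*

*(b) Let $q\ge p$ and $\eta>0$. Suppose that $\Delta_n\ge0$ is deterministic and $\liminf_n\Delta_n/\underline\varepsilon_n^2<\infty$. Then there is a test problem that satisfies C1–C5, has risk proportional to $\|\theta\|^2$, and has $\liminf_n\Pr(\hat K_n=k^*)\le\eta$.*

*Remark 2.* For $q<p$, the conditions in Theorems 1(a) and 2(a) are necessary for deterministic penalties even with IID data. Take random signs $X_i$ and the losses $x\theta_q$ and $\|\theta\|^2+x\theta_q$ on the spaces of a test problem. The larger hypothesis lowers the minimal empirical risk by $|\bar X_n|$ and $\bar X_n^2/4$, respectively, and the CLT applies.

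## 3 Example applications

### 3.1 Standard criteria

Let $0<c_1<\dots<c_m$ be arbitrary constants. The Sin–White criterion (SWIC) of order $\beta$ has penalty $c_k\{\log_+^{(\beta)}(n)/n\}^{1/2}$, where $\log_+^{(\beta)}$ is the $\beta$-fold iterate of $\max\{1,\log(\cdot)\}$. The BIC and Hannan–Quinn penalties are $c_k\log_+^{(1)}(n)/n$ and $c_k\log_+^{(2)}(n)/n$. Theorems 1 and 2 decide every case.

| Criterion | Assumptions | Consistent in every problem if and only if |
|---|---|---|
| Every PanIC | A0–A2 | $q<p$ |
| SWIC of order $1$ | A0–A2 | $q\le p$ |
| SWIC of order $\beta\ge2$ | A0–A2 | $q<p$ |
| BIC | A0–A2, C1–C5 | $q<p$, or $q=p\equiv0$ |
| Hannan–Quinn | A0–A2, C1–C5 | $q<p$ |

Thus four-wise independence guarantees the consistency of the BIC with four parameters, whereas six-wise independence does not guarantee it with six. When $q>2p$, every SWIC can fail even under C1–C5.

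### 3.2 A sample that overfits

Both lower bounds are built from finite samples of the following kind.

**Lemma 2.** *Let $q\ge p$. For all large $n$, there are $t$-wise independent variables $Z_1,\dots,Z_n$, uniform on a finite set, and $1$-Lipschitz functions $g(z;\cdot)$ on $\mathbb R^q$ that vanish outside $(0,1)^q$, such that $\mathrm Eg(Z_1;\cdot)=0$, $\sup|g|\to0$ as $n\to\infty$, and*
$$\Pr\Big(\min_\theta\frac1n\sum_{i=1}^ng(Z_i;\theta)\le-c\,\underline\varepsilon_n\Big)\ge c.\tag{1}$$

For $q>p$, the proof is short. By Alon et al. (1986), there is a linear subspace of $\mathbb F_2^n$, of size at most $Cn^{p/2}$, whose uniformly chosen element has $t$-wise independent uniform coordinates. Divide the unit cube into cubes $u$ of side $1/M$, where $M=\lceil n^{p/(2q)}\rceil$. Here and below, put
$$\psi_u(\theta)=\operatorname{dist}(\theta,\mathbb R^q\setminus u).$$
Draw an independent element $(Z_{i,u})_{i\in[n]}$ of the subspace for each $u$. Set $Z_i=(Z_{i,u})_u$ and $g(z;\theta)=-\sum_u(-1)^{z_u}\psi_u(\theta)$. There are at least $n^{p/2}$ cubes, so with probability at least $c$, one of them receives the zero vector. At its centre, the empirical average is $-1/(2M)$, which proves (1).

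For $q=p$, this construction gives only $n^{-1/2}$. We must instead align deviations on many scales at one point, while keeping any $t$ observations independent. This is done in the Appendix.

## 4 Discussion

Every test problem satisfies the pointwise CLT and, by Lemma 1, a uniform law of large numbers. Theorems 1 and 2 therefore show that the Lipschitz losses of Nguyen (2023) cannot be combined with dependence assumptions of only these two kinds. They also single out the first order SWIC, whose penalty is exactly minimal in the critical dimensions $2,6,10,\dots$.

The dependence on $q$ modulo $4$ comes from statistics of degree $p/2$, the highest degree whose variance is fixed by A0. When $p/2$ is even, a non-negative statistic of that degree detects the alignment of deviations across scales, and so limits it. When $p/2$ is odd, the alignment can be hidden by smaller deviations of the opposite sign.

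Our results concern the worst case. The losses are constructed for the purpose, and we do not claim that the mixture, regression or principal component examples of Nguyen (2023) fail. For $q=p\equiv0$, the upper and lower bounds differ by a power of $\log\log n$. We have not treated strong consistency.

## Appendix

### Technical definitions and results

Write $h=p/2$. Let $\mathcal D_j$ be the set of half-open dyadic subcubes of $[0,1)^q$ of side $2^{-j}$. A cube $u\in\mathcal D_j$ has *level* $j(u)=j$ and volume $|u|=2^{-qj}$. Norms of tensors and matrices are Euclidean.

#### Wavelets

Let $\|f\|_L$ be the larger of the supremum norm and the Lipschitz constant of $f:\mathbb R^q\to\mathbb R$. There are finitely many families $(c_u)_u$ of integral functionals such that, for all dyadic cubes $u$ and $v$,
$$|c_u(f)|\le\|f\|_L,\qquad\sum_{u\subseteq v}|u|\,c_u(f)^2\le|v|\,\|f\|_L^2,\tag{2}$$
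and
$$\sup_{[0,1)^q}|f|\le C\sum_{\text{families}}\ \sup_\theta\sum_{u\ni\theta}2^{-j(u)}|c_u(f)|.\tag{3}$$

To see this, expand $f$ in compactly supported orthonormal $C^2$ wavelets (Meyer, 1992, Chs. 2–3). Let $c_u(f)$ be a small constant times $2^{j(u)}|u|^{-1/2}$ times the coefficient of a level $j(u)$ wavelet whose support meets $u$. There is one family for each wavelet type and offset. The scaling coefficients form further families, supported on level $0$. The expansion converges uniformly, which gives (3).

Wavelets have integral zero, which gives the first part of (2). For the second, apply the wavelet characterisation of the Sobolev space $H^1$ to $f-f(\theta_v)$, with $\theta_v\in v$, multiplied by a cutoff around a fixed dilate of $v$.

#### Polynomials

Let $H_j$ be the monic Hermite polynomials. Gauss–Hermite quadrature gives a symmetric probability measure on $p+1$ points that has standard normal moments up to order $2p+1$. Let $\gamma$ be a finite product of copies of this measure, and call its support the *grid*. The products $H_\beta(x)=\prod_uH_{\beta_u}(x_u)$, with $0\le\beta_u\le p$, form an orthogonal basis of $L^2(\gamma)$. The *low part* of a function is its projection on the terms of degree $|\beta|\le p$. We use two facts.

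- **P1** Polynomials of degree at most $p$ satisfy $\|Q\|_2\le C\|Q\|_1$, whatever the number of variables (O'Donnell, 2014, Sec. 10.3). By the Hahn–Banach theorem, each such $Q$ is therefore the low part of a function $\Psi$ of the same variables with $\|\Psi\|_\infty\le C\|Q\|_2$. The same holds for degree $t$ on the uniform Boolean cube.
- **P2** Call a polynomial *admissible* if it has degree at most $p$ and is non-negative on the grid. By Farkas' lemma, a linear functional that is non-negative on admissible polynomials is represented, on all polynomials of degree at most $p$, by a non-negative measure on the grid.

We write $\gamma(Q)$ for the integral of $Q$, and $Q^\circ$ for its homogeneous part of degree $p$. The associated symmetric multilinear form is $Q^\circ[\cdot,\dots,\cdot]$.

### Proofs

#### Proof of Lemma 1

We may assume that $\mathrm EF^2=1$. Extend $f(x;\cdot)$ to $\mathbb R^q$ by McShane's formula, truncated at $\pm F(x)$. Fix a family in (2), and put $Y_u(x)=c_u(f(x;\cdot))$ and $\sigma_u^2=\mathrm EY_u^2$. Then
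$$|Y_u|\le F,\qquad\sigma_u\le1,\qquad\sum_{u\subseteq v}|u|\sigma_u^2\le|v|.\tag{4}$$
In particular, the numbers $e_j=\sum_{u\in\mathcal D_j}|u|\sigma_u^2$ have sum at most $1$.

Write $\mathbb G_nY=n^{-1/2}\sum_i\{Y(X_i)-\mathrm EY\}$. By (3), it suffices to bound $\mathrm E\sup_\theta\sum_{u\ni\theta}2^{-j(u)}|\mathbb G_nY_u|$ on the scale $\sqrt n\varepsilon_n$. For $b\in(0,1]$ and $L\in\mathbb N$, put
$$G_u=\mathbb G_n\big(Y_u1\{F\le b\sqrt n\}\big),\qquad W=\sup_\theta\sum_{u\ni\theta,\ j(u)<L}2^{-j(u)}|G_u|.$$
The expectation that we need exceeds $\mathrm EW$ by at most
$$4b^{-1}\mathrm E\big(F^21\{F>b\sqrt n\}\big)+4\sqrt n\,2^{-L}.\tag{5}$$
Since $p$ is even and $p\le t$, $\mathrm EG_u^p$ has the same value as for IID data. Rosenthal's inequality thus gives
$$\|G_u\|_p\le C\big(\sigma_u+b^{1-2/p}\sigma_u^{2/p}\big).\tag{6}$$
Bounding a maximum by an $\ell^p$ norm, we find that level $j$ contributes at most $C2^{j(q/p-1)}e_j^{1/p}$ to $\mathrm EW$.

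*The case $q\ne p$.* Take $b=1$. If $q<p$, sum over all levels. If $q>p$, take $2^L\asymp Mn^{p/(2q)}$ for a fixed $M\ge1$. Then $\mathrm EW\le CM^{q/p-1}\sqrt n\varepsilon_n$, and (5) is at most $4+C\sqrt n\varepsilon_n/M$. The choice $M=1$ gives the uniform bound. Since $e_j\to0$, we also have $\mathrm EW=o(\sqrt n\varepsilon_n)$ for each $M$. Letting $M\to\infty$ gives the last claim of the lemma.

*The case $q=p\equiv2$.* Take $L=\lceil\log_2n\rceil$ and $b=L^{-1/2}$. Fix $j_0\ge0$ and let $\delta=\sum_{j\ge j_0}e_j$. Levels $j<j_0$ contribute at most $Cj_0$. Following a device of Fernique, let $\nu$ be the law of a maximiser in $W$. By Hölder's inequality, the remaining levels contribute at most
$$\sum_{u:\,j_0\le j(u)<L}|u|^{1/p}\nu(u)^{1-1/p}\|G_u\|_p.$$
We insert (6) and use $\sum_u\nu(u)\le L$. By Hölder's inequality, the second term of (6) gives at most $Cb^{1-2/p}L^{1-1/p}\delta^{1/p}=C\sqrt L\,\delta^{1/p}$. By the Cauchy–Schwarz inequality, the first gives at most
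$$C\sqrt L\,\Big\{\sum_u|u|\sigma_u^2\big(\nu(u)/|u|\big)^{1-2/p}\Big\}^{1/2}.$$
For $y>0$, the maximal cubes with $\nu(u)>y|u|$ are disjoint and have total volume at most $1/y$. By (4), the sum of $|u|\sigma_u^2$ over all such cubes in our range is at most $\min(\delta,1/y)$. Integration in $y$ bounds the expression in braces by $C\delta^{2/p}$; for $p=2$, this bound is immediate.

Hence $\mathrm EW\le Cj_0+C\sqrt L\,\delta^{1/p}$. Also, (5) is at most $C\sqrt L$ and is $o(\sqrt L)$ for fixed $F$. Taking $j_0=0$, and then $j_0$ arbitrarily large, proves both claims.

*The case $q=p\equiv0$.* Now $h$ is even. Take $b=1$ and $L=\lceil\log_2n\rceil$. We show that each window of levels $a\le j\le a+\lfloor a/p^2\rfloor$, with $a\ge1$, contributes at most $Ca^{1/2-1/p}$. The starting points of consecutive windows grow geometrically, so this suffices.

For $w\in\mathcal D_a$, consider its subcubes in the window. Their number $d$ is at most $2^{a/p+1}$. Let $\Sigma$ be the covariance matrix of the vector of their truncated variables. Evaluate that vector at $X_i$, centre it, and multiply by $(\Sigma+I/a)^{-1/2}$ to obtain $S_i$. Put $\xi_w=n^{-1/2}\sum_iS_i$. Then $\operatorname{Cov}S_i\preceq I$, and
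$$G_u=s_u\langle z_u,\xi_w\rangle$$
for deterministic unit vectors $z_u$ and numbers $s_u\ge0$ with $s_u^2\le\sigma_u^2+1/a$.

Let $\mu_u=\lceil1+\sum_{v\supseteq u}\sigma_v^2\rceil$. Ordering cubes by inclusion and iterating (4) gives $\int(\sum_v\sigma_v^21_v)^i\le i!$ for every $i\in\mathbb N$. Therefore
$$\#\{u\in\mathcal D_j:\mu_u=\mu\}\le C2^{pj}\mu^{-p-4}.\tag{7}$$
Let $\Pi_{w,j,\mu}$ be the orthogonal projection onto the span of the tensors $z_u^{\otimes h/2}$ with $u\subseteq w$, $j(u)=j$ and $\mu_u=\mu$. With $j$ ranging over the window, define
$$A_w=\sum_{j,\mu}\mu^h2^{-hj}\Pi_{w,j,\mu},\qquad T_w=\big\langle A_w\xi_w^{\otimes h/2},\xi_w^{\otimes h/2}\big\rangle.$$
Along any nested chain of cubes in the window, $\sum_us_u^2/\mu_u^2\le3$. For $\theta\in w$, Hölder's inequality now gives
$$\sum_{u\ni\theta}2^{-j(u)}|G_u|\le Ca^{1/2-1/h}\Big\{\sum_{u\ni\theta}\mu_u^h2^{-hj(u)}\langle z_u,\xi_w\rangle^h\Big\}^{1/h}\le Ca^{1/2-1/h}T_w^{1/h},\tag{8}$$
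where both sums are over the window.

The trace of a product of two projections is at most either rank. By (7) and the triangle inequality,
$$\Big(\sum_w\|A_w\|^2\Big)^{1/2}\le C\sum_\mu\mu^{-2}\Big(\sum_{j,j'}2^{-h|j-j'|}\Big)^{1/2}\le C\sqrt a.$$
Expand $T_w$ as a sum over $h$ sample indices, and let $U_w$ be the part in which the indices are distinct. By $2h$-wise independence, two such terms are uncorrelated unless they have the same set of indices. Thus $\mathrm EU_w^2\le h!\|A_w\|^2$, and so $\mathrm E\max_w|U_w|^{1/h}\le Ca^{1/p}$.

For the remainder, put $\tau_w^2=n^{-1}\sum_i\|S_i\|^2$. Inclusion–exclusion over partitions of the $h$ indices gives
$$|T_w-U_w|\le C\|A_w\|\sum_{i=0}^{h-2}\|\xi_w\|^i\tau_w^{h-i}.$$
From $\mu_u\le Ca$, (4) and (6), respectively, we have
$$\|A_w\|^{1/h}\le Cad\,2^{-a},\qquad\mathrm E\max_w\tau_w\le Cad,\qquad\mathrm E\max_w\|\xi_w\|\le Cad\,2^a.$$
Hence $\mathrm E\max_w|T_w-U_w|^{1/h}\le C(ad)^22^{-4a/p}\le C$. By (8), the window contributes at most $Ca^{1/2-2/p+1/p}$, as required. ∎

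#### Proof of Theorems 1(a) and 2(a)

After an affine change of parameter, Lemma 1 applies to each $\ell_k$. Thus $\min R_{k,n}-\min r_k$ is $O_{\Pr}(\varepsilon_n)$, and is $o_{\Pr}(\varepsilon_n)$ if $q>p$ or $q=p\equiv2$. By B1, a hypothesis with a non-optimal minimal risk is selected with probability tending to zero. Any other competitor has $k>k^*$, and its penalty gap dominates $\min R_{k^*,n}-\min R_{k,n}$. This proves Theorem 1(a).

Under C1 and C4, compactness gives $r_k(\theta)-r_k(\theta_k^*)\ge\kappa\|\theta-\theta_k^*\|^2$ on all of $\mathbb T_k$, for some $\kappa>0$. Let $W_j$ be the supremum of $|(R_{k,n}-r_k)(\theta)-(R_{k,n}-r_k)(\theta_k^*)|$ over $\|\theta-\theta_k^*\|\le2^j\varepsilon_n$. Lemma 1, rescaled to this ball, gives $\mathrm EW_j\le C_k2^j\varepsilon_n^2$, where $C_k$ also depends on $\mathrm E\mathfrak C_k^2$. Splitting $\mathbb T_k$ into shells, we obtain
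$$\Pr\big(R_{k,n}(\theta_k^*)-\min R_{k,n}>y\varepsilon_n^2\big)\le\frac{C_k}y+\sum_{j\ge1}\frac{C_k2^j}{y+\kappa4^{j-1}}.$$
The right side tends to zero as $y\to\infty$. By C5, $\min R_{k^*,n}-\min R_{k,n}=O_{\Pr}(\varepsilon_n^2)$ for each $k$ of optimal risk, and Theorem 2(a) follows. ∎

#### Proof of Theorems 1(b) and 2(b)

We first make Lemma 2 stationary. Fix a large integer $B$, and apply the lemma with sample size $b=\lfloor n/B\rfloor$. Mark each integer independently with probability $1/b$. A mark at $i$ starts the *block* $\{i,\dots,i+b-1\}$ if this set contains no other mark. Blocks are disjoint. Fill them with independent copies of $(Z_1,\dots,Z_b)$, and fill the other sites with independent uniform variables.

The resulting sequence is a sliding function, of finite range, of an IID sequence. Given the marks, its terms are uniform and $t$-wise independent, so the same is true unconditionally.

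An interval of length $2b$ contains a block for which the event in (1) occurs with probability at least $c/e$, independently over disjoint intervals. Choose $B$ so that $[n]$ contains such a block with probability at least $1-\eta/2$.

There are at most $2B$ blocks in $[n]$. Given the marks and the contents of one block, the sum of $g$ over the other sites of $[n]$, evaluated at that block's minimiser, has mean zero and variance at most $n$. Since $\sqrt n\,\underline\varepsilon_n\to\infty$, Chebyshev's inequality and a union bound show that these sums are negligible. Hence there is a $c_\eta>0$ such that, for all large $n$, the stationary sequence satisfies
$$\Pr\Big(\min_\theta\frac1n\sum_{i=1}^ng(Z_i;\theta)\le-c_\eta\underline\varepsilon_n\Big)\ge1-\eta.\tag{9}$$

Take independent constructions $(Z_i^{(s)})_i$, with functions $g_s$, for sample sizes $n_s\to\infty$. Let $X_i=(Z_i^{(s)})_{s\ge1}$, coded as a point of $[0,1]$ by a Borel injection. This sequence is $t$-wise independent. It is stationary and ergodic, being a factor of an IID sequence.

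Functions of finitely many coordinates satisfy the CLT for finitely dependent sequences (Hoeffding and Robbins, 1948). They are dense in $L^2$, and $\mathrm E(\mathbb G_nf)^2=\operatorname{Var}f(X)$ for every $n$. The CLT therefore extends to all square integrable $f$, with the stated variance.

For $\kappa\ge0$, $\rho_1\le1/2$ and $0<\rho_{s+1}\le\rho_s/2$, define
$$\ell(x;\theta)=\kappa\|\theta\|^2+\sum_{s\ge1}\rho_s\,g_s\big(x^{(s)};\theta/\rho_s-(1,\dots,1)\big).$$
The summands vanish outside the disjoint cubes $(\rho_s,2\rho_s)^q$, and the risk is $\kappa\|\theta\|^2$. We thus have a test problem, with $\min R_{1,n}=0$. By (9), with probability at least $1-\eta$,
$$\min R_{2,n_s}\le4q\kappa\rho_s^2-c_\eta\rho_s\underline\varepsilon_{n_s}.\tag{10}$$

For Theorem 1(b), take $\kappa=0$ and $\rho_s=2^{-s}$, and choose $n_s$ with $\Delta_{n_s}<c_\eta\rho_s\underline\varepsilon_{n_s}$. Then (10) forces $\hat K_{n_s}=2$.

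For Theorem 2(b), choose $\kappa>0$ so small that $\Delta_n<c_\eta^2\underline\varepsilon_n^2/(16q\kappa)$ infinitely often. Take a sufficiently sparse sequence $(n_s)$ of such $n$, and put $\rho_s=c_\eta\underline\varepsilon_{n_s}/(8q\kappa)$. Again, (10) forces $\hat K_{n_s}=2$. Since $\sup|g_s|\to0$, the loss is differentiable at $0$, which gives C2. Conditions C1 and C3–C5 are immediate. ∎

#### Proof of Lemma 2 for $q=p$

We need two further lemmas. For a set $\mathcal B$ of variables, let $Q_{\mathcal B}$ be the sum of the Hermite terms of $Q$ whose degree in $\mathcal B$ exceeds $h$.

**Lemma 3.** *If $Q$ is admissible and the sets $\mathcal B_w$ are disjoint, then $\sum_w\|Q_{\mathcal B_w}\|_2\le C\gamma(Q)$.*

*Proof.* Fix a set $I$ of indices. For $w\in I$, let $Q_w^I$ consist of the terms of $Q_{\mathcal B_w}$ that involve no other $\mathcal B_{w'}$ with $w'\in I$. Condition on the values $y$ of the variables outside $\bigcup_{w\in I}\mathcal B_w$.

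By P1, there is a function $\Psi_w$ of the variables in $\mathcal B_w$, with $|\Psi_w|\le1$, whose low part is $cQ_w^I(\cdot,y)/\|Q_w^I(\cdot,y)\|_2$. Take $\Psi_w=0$ if this norm vanishes. Every term of $\Psi_w$ has degree above $h$, so a product of two or more of these functions is orthogonal to $Q(\cdot,y)$. Hence
$$0\le\gamma\Big(Q\prod_{w\in I}(1-\Psi_w)\,\Big|\,y\Big)=\gamma(Q\mid y)-c\sum_{w\in I}\|Q_w^I(\cdot,y)\|_2.$$
Integrating over $y$ bounds $\sum_{w\in I}\|Q_w^I\|_1$, and hence $\sum_{w\in I}\|Q_w^I\|_2$ by P1, by $C\gamma(Q)$.

Now choose $I$ uniformly at random. Each term of $Q_{\mathcal B_w}$ appears in $1\{w\in I\}Q_w^I$ with probability at least $2^{-p}$. Jensen's inequality and orthogonality complete the proof. ∎

**Lemma 4.** *Let $q=p$. For all large $L$, there is a finitely supported random vector $V=(V_u)_{j(u)\le L}$, with $|V_u|\le2^{CL}$, that vanishes outside a fixed set of $N$ levels and satisfies*
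$$\Pr\Big(\sup_\theta\sum_uV_u\psi_u(\theta)\ge cN\Big)\ge c,\tag{11}$$
$$\mathrm EQ^\circ(V)\le\Lambda\gamma(Q)\quad\text{for every admissible }Q.\tag{12}$$
*For odd $h$, we have $N\ge cL$ and $\Lambda=C$. For even $h$, we have $N\ge cL/\log L$ and $\Lambda=CN$.*

*Proof.* Consider a finite rooted tree with vertex weights $\omega_v\in[-1,1]$ and a distinguished path, the *spine*, from the root to a deepest leaf. Write $j(v)$ for the depth of $v$. Map the root to the unit cube. Map every other vertex $v$, independently, to a uniformly chosen dyadic child $u(v)$ of the cube of its parent. With $\mathbf e_u$ denoting coordinate vectors, put
$$V=\sum_v\omega_v2^{j(v)}\mathbf e_{u(v)}.$$

*Step 1: two moment bounds.* For a tuple $(v_i)$ of vertices and an edge $e$, let $d_e$ count the indices $i$ for which $e$ lies between the root and $v_i$. Then $\sum_ij(v_i)=\sum_ed_e$. Call $e$ *bad* if $h$ does not divide $d_e$. We claim that a $p$-tuple with at least $J$ bad edges satisfies
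$$2^{\sum_ij(v_i)}\,\mathrm E\big|Q^\circ[\mathbf e_{u(v_1)},\dots,\mathbf e_{u(v_p)}]\big|\le C2^{-J}\gamma(Q).\tag{13}$$

The edges with $d_e>h$ form a path, possibly empty, from the root to some vertex $v$. Let $a$ be the number of edges with $1\le d_e\le h$. Given $u(v)=w$, each possible value of $(u(v_i))_i$ has probability $2^{-pa}$. Let $\mathcal B_w$ be the set of subcubes of $w$. By the Cauchy–Schwarz inequality, the expectation in (13) is at most
$$C2^{-pj(v)}2^{-ha}\sum_w\|Q_{\mathcal B_w}\|_2.$$
Lemma 3 bounds the sum. The total exponent of $2$ is
$$\sum_{e:\,d_e>h}(d_e-p)+\sum_{e:\,1\le d_e\le h}(d_e-h)\le-J,$$
which proves (13). By the same count, an $h$-tuple with at least $J$ bad edges satisfies
$$2^{\sum_ij(v_i)}\Big\|\mathrm E\bigotimes_i\mathbf e_{u(v_i)}\Big\|=2^{\sum_{e:\,d_e\ge1}(d_e-h)}\le2^{-J}.\tag{14}$$

*Step 2: a criterion for (11).* In our trees, the non-zero weights occupy $N$ levels, and the spine has weight $1$ at each of these levels. Let $U$ be uniform in the cube of the last spine vertex. The contribution of the spine to $\sum_uV_u\psi_u(U)$ lies in $[0,N/2]$ and has mean $c_0N$, for a constant $c_0>0$. It is therefore at least $c_0N/2$ with probability at least $c_0$.

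The other vertices contribute, in expected absolute value, at most
$$\mathcal E=\sum_{v\text{ off the spine},\ \omega_v\ne0}2^{-\operatorname{dist}(v,\text{spine})}.$$
By Markov's inequality, (11) holds whenever $\mathcal E\le c_0^2N/8$.

*Step 3: even $h$.* Take a single path, with weight $1$ at depths $0,J,\dots,(N-1)J$ and weight $0$ elsewhere, where $J=\lceil p\log_2L\rceil$ and $N=\lfloor L/J\rfloor$. Here $\mathcal E=0$.

Expand $\mathrm EQ^\circ(V)$ over tuples of weighted vertices. If some multiplicity is not divisible by $h$, the tuple has at least $J$ bad edges. By (13), these tuples contribute at most $CN^p2^{-J}\gamma(Q)\le C\gamma(Q)$. Tuples consisting of one vertex contribute at most $C\gamma(Q)$ in total, by Lemma 3 applied to singletons.

The remaining tuples have two vertices, each of multiplicity $h$. Consider only the weighted levels. For a cube $w$ and a level $j>j(w)$, let $a_{w,j}$ be the vector of coefficients in $Q$ of $H_h(x_w)H_h(x_u)$, for $u\subset w$ with $u\in\mathcal D_j$. By the Cauchy–Schwarz inequality, the remaining contribution is
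$$\sum_{w,j}2^{-h(j-j(w))}\sum_ua_{w,j}(u)\le\sum_{w,j}\|a_{w,j}\|=:\Theta.$$

To bound $\Theta$, colour each level red or blue, and let $y=c/N$ with $c$ small. For each red cube $w$, use P1 to choose a function $\Psi_w$ of the variables of its blue subcubes with low part
$$y\sum_{\text{blue }j>j(w)}\ \sum_u\frac{a_{w,j}(u)}{\|a_{w,j}\|}H_h(x_u),$$
omitting zero vectors. It is centred, and $|\Psi_w|\le Cy\sqrt N$. For small $c$, the product $\prod_{\text{red }w}\{1-H_h(x_w)\Psi_w\}$ is therefore non-negative on the grid. Expand this product and integrate it against $Q$.

- The linear terms give $-(h!)^2y\,\Theta_{\rm rb}$, where $\Theta_{\rm rb}$ is the part of $\Theta$ with $w$ red and $j$ blue.
- Terms with three or more factors vanish, since $3h>p$.
- A pair $w,w'$ gives $(h!)^2\gamma(\Psi_w\Psi_{w'})$ times the coefficient of $H_h(x_w)H_h(x_{w'})$. This vanishes if $w$ and $w'$ are disjoint. The functions $\Psi_{w'}$ on one level are orthogonal, so the pairs with $w'\subset w$ and $j(w')=j$ give at most $Cy^2N\|a_{w,j}\|$ in total.

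Thus $y\Theta_{\rm rb}\le\gamma(Q)+Cy^2N\Theta$. The average of $\Theta_{\rm rb}$ over all colourings is $\Theta/4$. For small $c$, we conclude that $\Theta\le CN\gamma(Q)$, which proves (12).

*Step 4: odd $h$.* Start from a path of large fixed length $D_0$, with weight $1$ at the root only. Suppose that we have a tree $\mathcal T$ of depth $D$ with at most $D^2$ non-zero weights. Let $V$ be its vector, let $\Lambda\ge1$ satisfy (12), and put $\tau=\|\mathrm EV^{\otimes h}\|$. Initially, $\Lambda=C$ and $\tau=1$.

Let $J=\lceil\sqrt D\rceil$. A *cell* consists of a root with $D+1$ separate paths of length $J$, called *stalks*, each ending in a copy of $\mathcal T$. The first copy continues the spine and keeps its weights. In the other $D$ copies, the weights are multiplied by $-D^{-1/h}$. All new vertices have weight $0$. Since $h$ is odd, the multipliers $\lambda_i$ within a cell satisfy
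$$\sum_i\lambda_i^h=0,\qquad\sum_i\lambda_i^p=1+1/D.\tag{15}$$
Form $\mathcal T'$ from $D$ cells, each rooted at the end of the spine of its predecessor. Its depth is $D'=D(D+J)$, and it has at most $D^3(D+1)\le D'^2$ non-zero weights. We claim that its parameters can be taken to satisfy
$$\Lambda'\le(1+1/D)\Lambda+C\tau^2+CD^{4p}2^{-J},\qquad\tau'\le CD^{4h}2^{-J}.\tag{16}$$

Expand $\mathrm EQ^\circ(V')$ according to the number of factors taken from each copy of $\mathcal T$. If $h$ divides $d_e$ on every stalk, then, working upwards from the last cell, it divides each of these numbers. All other tuples have a stalk of $J$ bad edges, and by (13) they contribute at most $CD^{4p}2^{-J}\gamma(Q)$. Three kinds of term remain.

(i) *All $p$ factors come from one copy.* Write $V^{(w)}$ for $V$ with its coordinates moved to the corresponding subcubes of $w$. A copy rooted at depth $j$ has vector $\lambda_i2^jV^{(w)}$, with $w$ uniform among $2^{pj}$ cubes. By (15), these terms sum to
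$$(1+1/D)\sum_w\mathrm EQ^\circ(V^{(w)}),$$
where $w$ ranges over all cubes at the depths of the roots of the copies. The vectors $V^{(w)}$ use disjoint sets of variables.

By (12) and P2, the functional $Q\mapsto\gamma(Q)-\mathrm EQ^\circ(V)/\Lambda$ is represented by a probability measure on the grid, which annihilates $H_\beta$ for $0<|\beta|<p$. Take the product of copies of this measure on those disjoint sets, with $\gamma$ on the other variables. Integrating an admissible $Q$ against the product gives
$$0\le\gamma(Q)-\Lambda^{-1}\sum_w\mathrm EQ^\circ(V^{(w)}).$$
These terms thus contribute at most $(1+1/D)\Lambda\gamma(Q)$.

(ii) *Two copies in different cells supply $h$ factors each.* Condition on all cells preceding the later one. The copies in the later cell are then identically distributed, apart from their multipliers. Their contributions cancel, by (15).

(iii) *Two copies in the same cell supply $h$ factors each.* Given the cube $w\in\mathcal D_j$ of the root of the cell, the copies are independent. Their $h$th moment tensors are $\lambda_i^h2^{hj}T_w$, where
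$$T_w=2^{-hJ}\sum_{w'\subset w,\ w'\in\mathcal D_{j+J}}\mathrm E\big(V^{(w')}\big)^{\otimes h}.$$
The $2^{pJ}$ summands are orthogonal, so $\|T_w\|=\tau$. By (15), $|\sum_{i\ne i'}\lambda_i^h\lambda_{i'}^h|\le2$. These terms therefore contribute at most $C\sum_w|Q^\circ[T_w\otimes T_w]|$, summed over all cells. The tensors $T_w$ use disjoint sets of variables, so Lemma 3 bounds this by $C\tau^2\gamma(Q)$.

This proves the first part of (16). In $\mathrm EV'^{\otimes h}$, the terms from a single copy cancel within each cell by (15), and every other term has a bad stalk. The second part follows from (14).

Under iteration, $D$ is at least squared at every step, so (16) keeps $\Lambda$ bounded. Moreover,
$$\frac{N'}{D'}=\frac{N/D}{1+J/D},\qquad\frac{\mathcal E'}{N'}\le\frac{\mathcal E}N+D^32^{-J}.$$
Thus $N/D$ stays bounded away from zero, and $\mathcal E\le c_0^2N/8$ throughout if $D_0$ is large.

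These estimates remain valid if the final step uses fewer than $D$ cells. We can therefore reach a depth between $L/3$ and $L$ for every large $L$. The number of weights is polynomial in $L$, so $|V_u|\le2^{CL}$. ∎

We now complete the proof of Lemma 2. Let $L=\lfloor c_1\log_2n\rfloor$ for a small constant $c_1$, and take $V$ from Lemma 4, with $\Lambda\ge1$.

*A vector with normal moments.* Put $M=2^{C_1L}$, for a large integer $C_1$, and $\rho=M(2\Lambda)^{-1/p}$. An admissible $Q$ has at most $2^{CL}$ Hermite coefficients, each bounded in absolute value by $C\gamma(Q)$. By (12),
$$M^{-p}\,\mathrm EQ(\rho V)\le\big(\tfrac12+2^{CL}/M\big)\gamma(Q)\le\gamma(Q).$$
Apply P2 to $Q\mapsto\gamma(Q)-M^{-p}\mathrm EQ(\rho V)$, and add $M^{-p}$ times the law of $\rho V$ to the resulting measure. This gives a probability law with standard normal moments up to order $p$. Multiplication by an independent random sign extends this to order $p+1\ge t$. The symmetrised law contains the law of $-\rho V$ as a component of weight $M^{-p}/2$.

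Divide the unit cube into $M^p$ equal cubes, and attach an independent copy of this vector to the dyadic subcubes of each. Retain only the $N$ weighted levels, and call the resulting vector $\xi$. By (11),
$$\Pr\Big(\min_\theta\sum_u\xi_u\psi_u(\theta)\le-cN\Lambda^{-1/p}\Big)\ge1-(1-cM^{-p})^{M^p}\ge c.\tag{17}$$

Pad each retained level to a common size $A\le2^{CL}$, a power of two, using independent quadrature variables with $\psi_u=0$. Assign to the coordinates $u$ of each level the rows $\chi_u\in\{-1,1\}^A$ of a Hadamard matrix. A *letter* is a pair $a=(j,z)$, where $j$ is a retained level and $z\in[A]$. Define
$$\zeta_{(j,z)}=A^{-1/2}\sum_{j(u)=j}\chi_u(z)\xi_u,\qquad g\big((j,z,\epsilon);\theta\big)=\epsilon\sum_{j(u)=j}\chi_u(z)\psi_u(\theta)\quad(\epsilon=\pm1).$$
Each function $g$ is $1$-Lipschitz and is bounded by $1/M$. The vector $\zeta$ is an orthogonal transform of $\xi$. It thus has standard normal moments up to order $t$, and its entries are bounded by $2^{CL}$.

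*Signs with limited independence.* Let $b=\lfloor n/(2NA)\rfloor$ and $\lambda=c_2/\sqrt b$. On $\{-1,1\}^b$, the polynomial
$$\sum_{1\le|S|\le t}(2\lambda)^{|S|}H_{|S|}(0)\prod_{i\in S}y_i$$
has $L^2$ norm at most $Cc_2$. For small $c_2$, P1 gives a function $\Psi$ with $|\Psi|\le1$ that agrees with it up to degree $t$. Draw $Y$ from the density $1+\Psi$.

For small $c_1$, we have $\lambda|\zeta_a|\le1/2$. Given $\zeta$ and $Y$, we may then draw independent signs $\epsilon_1,\dots,\epsilon_b$ with means $\lambda\zeta_a+Y_i/2$. For $|S|=s\le t$, Taylor expansion of $H_s$ at $0$ gives
$$\mathrm E\Big(\prod_{i\in S}\epsilon_i\,\Big|\,\zeta\Big)=\lambda^s\sum_{i=0}^s\binom siH_i(0)\zeta_a^{s-i}=\lambda^sH_s(\zeta_a).\tag{18}$$
Generate such a string of signs for every letter $a$, independently given $\zeta$.

Finally, draw IID uniform letters $a_1,\dots,a_n$. With probability tending to one, every letter occurs at least $b$ times. On that event, attach its string of signs to its first $b$ occurrences, and attach independent fair signs to all other indices. Off that event, use independent fair signs throughout. Put $Z_i=(a_i,\epsilon_i)$.

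By (18) and the moments of $\zeta$, every product of between $1$ and $t$ distinct signs has mean zero given the letters. Hence the $Z_i$ are uniform and $t$-wise independent, and $\mathrm Eg(Z_1;\cdot)=0$.

Condition on $\xi$ and on letters that each occur at least $b$ times. By (18), the mean of $\sum_ig(Z_i;\theta)$ is
$$b\lambda\sqrt A\sum_u\xi_u\psi_u(\theta),\qquad\text{where }b\lambda\sqrt A\ge c\sqrt{n/N}.$$
Its variance is at most $n$, because signs within one string share a coefficient and have covariance $-\lambda^2$, while all other pairs are uncorrelated.

On the event in (17), the mean at the minimiser is at most
$$-c\sqrt{nN}\,\Lambda^{-1/p}\le-cn\,\underline\varepsilon_n.$$
Since $\sqrt n\,\underline\varepsilon_n\to\infty$, Chebyshev's inequality gives (1). ∎
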